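\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\title{\LARGE \bf Beyond the Mirror-Prox Rate for Variational Inequalities\\ in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone Lipschitz Variational Inequalities (VIs) over a compact convex set in an arbitrary normed space. With $T$ mapping evaluations, Popov mirror-prox reduces the dual gap to $O(1/T)$. We give a method whose rate, under the same assumptions, is $o(1/T)$ on every set. We also identify what governs the rates faster than $1/T^2$ in every norm: the size $\kappa_m$ of the largest cube in an image of the set under $m$ functionals of norm at most one. If $\kappa_m=O(m^{-a})$ with $a>1$, the gap is $O(T^{-2a})$, and no mirror map is needed. A lower bound for all deterministic methods matches this up to a logarithmic factor, and an example shows that the condition $a>1$ cannot be relaxed.
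\end{abstract}

\section{Introduction}

Monotone Variational Inequalities (VIs) give a common description of convex minimization, saddle point problems and many equilibrium models~\cite{FP}. The classical methods for Lipschitz mappings are due to Korpelevich~\cite{Kor} and Popov~\cite{Pop}. Their non-Euclidean versions are the mirror-prox method of~\cite{Nem04} and the Popov mirror-prox method of~\cite{Sem}.

Chakraborty and Nedi\'c~\cite{CN24} analyzed the latter for an $L$-Lipschitz monotone mapping on a compact convex set $X$, possibly of infinite dimension. For an $\alpha$-strongly convex mirror map $\psi$ with Bregman divergence $B_\psi$, and with both sequences started at $x_0$, their main theorem bounds the dual gap after $T$ iterations by
\begin{align}
\frac{2L}{\alpha T}\max_{u\in X}B_\psi(u,x_0).\label{eq_old}
\end{align}
The work in~\cite{CN25} extends the analysis to stochastic and H\"older mappings. The order $1/T$ is optimal on Euclidean balls of large dimension~\cite{Nem92}, while cutting plane methods~\cite{NOR} are faster once $T$ is large compared with the dimension.

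Recent papers exploit sets that are much smaller than a ball. For Lipschitz convex minimization, the work in~\cite{BGMM} bounds the error in a general norm through the sequential fat-shattering dimension and reaches rates up to $1/T$; see~\cite{MG} for efficient methods. For Lipschitz monotone VIs in a mismatched geometry on $\R^d$, the work in~\cite[Appendix~G]{Log} obtains the gap $O(\ln T\ln d/T^2)$. To our knowledge, the literature does not determine, for a general set and norm, when a rate faster than $1/T^2$ is possible or what that rate is.

\noindent\textbf{Motivations and Contributions:} The estimate~\eqref{eq_old} depends on $X$ only through its radius, although $X$ is assumed to be compact. We turn compactness into faster rates with a single method, which uses neither $L$ nor $\psi$.
\begin{itemize}
\item In every normed space, if the cube numbers of $X$ (defined in Section~\ref{sec_problem}) satisfy $\kappa_m=O(m^{-a})$ with $a>1$, then the gap is $O(LT^{-2a})$ (Theorem~\ref{thm_main}(a)). The main step is to construct a Euclidean structure adapted to both the set and the norm.
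\item Under exactly the assumptions of~\cite{CN24}, the gap is at most an absolute constant times~\eqref{eq_old}, and it is $o(1/T)$ uniformly over the mappings. If $X$ can be covered by $2^{k-1}$ Bregman balls of level $O(k^{-2s})$, the gap is $O(T^{-1-2s})$, with a logarithmic loss only at $s=1/2$ (Theorem~\ref{thm_main}(b)).
\item For every set and norm, each deterministic method has a worst-case gap of order at least $L\kappa_{T+1}^2/\ln^6(T+1)$ (Theorem~\ref{thm_lower}). Hence our method has the optimal exponent whenever that exponent exceeds $2$.
\end{itemize}
Our cost measure is the number of mapping evaluations. The computations between evaluations are much heavier than a prox step, and we make no claim about running time.

\noindent\textbf{Flow of the paper:} Section~\ref{sec_problem} contains the assumptions and the geometric preliminaries. The method is described in Section~\ref{sec_method} and analyzed in Section~\ref{sec_rates}. Section~\ref{sec_lower} gives the lower bound and examples, and Section~\ref{sec_concl} lists what remains open.

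\noindent\textbf{Notations:} $E$ is a real normed space with norm $\|\cdot\|$. Its dual $E^*$ has norm $\|\cdot\|_*$ and closed unit ball $B_*$. On $\R^d$, $|\cdot|$ is the Euclidean norm, and $N(Y,r)$ is the least number of Euclidean balls of radius $r$ covering $Y$. Volume is taken in the ambient space of the set, with $\vol(\R^0)=1$. We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, and $P_I$ for the projection on the coordinates in $I$. Constants $C,C_a,\dots$ depend only on their subscripts and may change from line to line.

\section{Problem, Assumptions and Preliminaries}\label{sec_problem}

\subsection{VI Problem and Assumptions}
For $X\subseteq E$ and $F:X\to E^*$, the problem VI$(X,F)$ asks for $x^*\in X$ with $\ip{F(x^*)}{u-x^*}\ge0$ for all $u\in X$. We exclude the trivial case in which $X$ has fewer than two points. As in~\cite{CN24}, accuracy is measured by the dual gap
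\[
G(x)=\max_{u\in X}\ip{F(u)}{x-u},
\]
and the assumptions are the following.
\begin{assumption}\label{as_set}
$X$ is a compact convex set.
\end{assumption}
\begin{assumption}\label{as_mon}
$\ip{F(x)-F(y)}{x-y}\ge0$ for $x,y\in X$.
\end{assumption}
\begin{assumption}\label{as_lip}
$\|F(x)-F(y)\|_*\le L\|x-y\|$ for $x,y\in X$.
\end{assumption}
\begin{assumption}\label{as_psi}
A continuously differentiable $\psi:X\to\R$ and $\alpha>0$ are given such that, for $u,x\in X$,
\begin{align*}
B_\psi(u,x)&:=\psi(u)-\psi(x)-\ip{\nabla\psi(x)}{u-x}\\
&\ge\tfrac\alpha2\|u-x\|^2.
\end{align*}
\end{assumption}
Assumption~\ref{as_set} is in force throughout. Assumption~\ref{as_psi} is used only where it is mentioned.

\subsection{Geometric Preliminaries}
For $g_1,\dots,g_m\in B_*$, put $\Gamma u=(\ip{g_i}{u})_{i\in[m]}$. The \emph{cube number} $\kappa_m$ of $X$ is the supremum of all $\kappa$ such that some $\Gamma X$ contains a translate of $[-\kappa,\kappa]^m$. Up to normalization, it is the inverse function of the ordinary fat-shattering dimension. The \emph{volume number} is
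\[
v_m=\sup_\Gamma\vol(\Gamma X)^{1/m}\ge2\kappa_m.
\]
Under Assumption~\ref{as_psi}, we also let
\[
\Theta_k=\min_{\mathcal N\subseteq X,\ |\mathcal N|\le2^{k-1}}\ \max_{u\in X}\ \min_{c\in\mathcal N}B_\psi(u,c).
\]
Thus $\Theta_1$ is the maximum in~\eqref{eq_old} for the best $x_0$. Since $B_\psi$ is uniformly continuous and vanishes on the diagonal, $\Theta_k$ decreases to $0$.

We use five known results.
\begin{enumerate}
\item[(F1)] \emph{Urysohn}~\cite{AGM}. For compact convex $Y\subset\R^m$ and a standard Gaussian vector $\gamma$, $\vol(Y)^{1/m}\le\frac Cm\EE\max_{y\in Y}\ip\gamma y$.
\item[(F2)] \emph{Rogers--Shephard}~\cite{AGM}. For a convex body $Y\subset\R^m$, $\vol(Y-Y)\le4^m\vol(Y)$.
\item[(F3)] \emph{Gr\"unbaum}~\cite{LV}. A log-concave probability density gives mass at least $1/e$ to each half-space containing its mean.
\item[(F4)] \emph{Dudley}~\cite{Ver18}. If $\EE e^{\ip\xi h}\le e^{|h|^2/2}$ for all $h$, and $Y$ is a compact subset of a ball of radius $r$, then $\EE\max_{y\in Y}\ip\xi y\le C\int_0^r\sqrt{\ln N(Y,\varepsilon)}\,d\varepsilon$.
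\item[(F5)] \emph{Pisier}~\cite[Ch.~7]{Pis}. For $0<p<2$, every symmetric convex body in $\R^k$ has a linear image $Y$, with the volume of the unit ball, such that $\ln N(Y,r)\le C_pkr^{-p}$ for $r\ge1$.
\end{enumerate}
The bound in (F5) extends to all $r>0$, because $(3/r)^k$ balls of radius $r<1$ cover the unit ball.

The first lemma compares the three measures of size. Part~(i) is a Sauer--Shelah type estimate in the spirit of~\cite{Ver05}.

\begin{lemma}\label{lem_size}
(i) If $a>0$ and $\kappa_m\le Am^{-a}$ for all $m$, then $v_m\le C_aAm^{-a}$ for all $m$.

\noindent(ii) Under Assumption~\ref{as_psi}, $v_m\le C\sqrt{\Theta_m/(\alpha m)}$.
\end{lemma}
\begin{proof}
(i) Let $Z$ be compact and convex, and let $Z^{(i)}$ be its projection that deletes coordinate $i$. For $\ell>0$, Fubini's theorem gives
\[
\vol(Z)\le\vol(Z\cap(Z-\ell e_i))+\ell\vol(Z^{(i)}).
\]
Apply this to $Y=\Gamma X$ with $i=1$, to both resulting sets with $i=2$, and so on. We obtain
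\[
\vol(Y)\le\sum_{I\subseteq[m]}\ell^{m-|I|}\vol(Y_I),
\]
where $I$ is the set of undeleted coordinates and, by convexity, $Y_I+[0,\ell]^I\subseteq P_IY$.

Let $A_1=3\cdot2^aA$, $A_2=4e^{2a}A_1$ and $\ell=A_1m^{-a}$. If $|I|\ge m/2$, then $\ell>2\kappa_{|I|}$, so $Y_I$ is empty. Suppose inductively that $v_j\le A_2j^{-a}$ for $1\le j<m$. Since $(m/j)^j\le e^m$, we have $\vol(Y_I)\le e^{am}(A_2m^{-a})^{|I|}$ for $|I|<m/2$. Hence
\[
\vol(Y)\le(2e^a)^m(A_1/A_2)^{m/2}(A_2m^{-a})^m.
\]
The right side equals $(A_2m^{-a})^m$, which completes the induction.

(ii) For $c\in X$, let $\Omega(\xi)=\max_{u\in X}[\ip\xi{u-c}-B_\psi(u,c)]$, with maximizer $u_\xi$. Then $\Omega(0)=0$, and strong convexity gives
\[
\Omega(\xi+\eta)\le\Omega(\xi)+\ip\eta{u_\xi-c}+\|\eta\|_*^2/(2\alpha).
\]
Let $\xi=\sum_i\gamma_ig_i$ with independent standard Gaussians $\gamma_i$. Adding the terms one at a time yields $\EE\Omega(\lambda\xi)\le\lambda^2m/(2\alpha)$. For the convex set $X_c=\{u\in X:B_\psi(u,c)\le\Theta_m\}$, it follows that
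\[
\EE\max_{u\in X_c}\ip\xi{u}\le\inf_{\lambda>0}\Big[\frac{\Theta_m}\lambda+\frac{\lambda m}{2\alpha}\Big]=\sqrt{\frac{2m\Theta_m}\alpha}.
\]
Apply (F1) to $\Gamma X_c$ and add the volumes over the at most $2^{m-1}$ centers of an optimal cover.
\end{proof}

\section{Margin Cutting Method}\label{sec_method}

The query points come from a game that involves only $X$ and the norm. A \emph{cut} is an affine function $f(u)=\ip gu-b$ with $g\in B_*$. Fix a margin $\rho>0$. In round $t$, a player chooses $x_t\in X$, and an opponent answers with a cut $f_t$ such that $f_t(x_t)\ge\rho$. The player \emph{wins in $n$ rounds} if no $u\in X$ satisfies $f_t(u)\le0$ for all $t\in[n]$.

Let $\rho_n$ be the infimum of the margins for which the player has a strategy that always wins in $n$ rounds. Such a strategy exists for every $\rho>\rho_n$. The number $\rho_n$ is at most the diameter of $X$. It is positive, since for small $\rho$ the opponent can survive by repeatedly keeping the longer part of a segment in $X$.

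\begin{algorithm}
\caption{Margin cutting method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n\ge1$ and a strategy that wins in $n$ rounds with margin $\rho=2\rho_n$
\FOR{$t=1,\dots,n$}
\STATE Obtain $x_t$ from the strategy and choose
\[
y_t\in\argmin\{\ip{F(x_t)}y:\ y\in X,\ \|y-x_t\|\le\rho\}
\]
\STATE Set $\epsilon_t=2\rho\|F(y_t)-F(x_t)\|_*$ and
\[
U_t=\{u\in X:\ \ip{F(y_t)}{y_t-u}>\epsilon_t\}
\]
\STATE Answer with a cut $f_t$ such that $f_t(x_t)\ge\rho$ and $f_t\le0$ on $U_t$
\ENDFOR
\STATE Choose $\lambda\in\Delta_n$ minimizing
\[
\max_{u\in X}\ \textstyle\sum_{t=1}^n\lambda_t\ip{F(y_t)}{y_t-u}
\]
\STATE \textbf{Output:} $y^{(n)}=\sum_{t=1}^n\lambda_ty_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} makes $T=2n$ mapping evaluations. Using an extra evaluation to produce a separating half-space is familiar from~\cite{SS}. The weights in step~6 form an accuracy certificate in the sense of~\cite{NOR}, and such certificates are also used in~\cite{Log}.

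\begin{lemma}\label{lem_red}
Under Assumptions~\ref{as_set}--\ref{as_lip}, step~4 can always be carried out, and $G(y^{(n)})\le8L\rho_n^2$.
\end{lemma}
\begin{proof}
If $u\in X$ and $\|u-x_t\|\le\rho$, the choice of $y_t$ gives
\[
\ip{F(y_t)}{y_t-u}\le\ip{F(y_t)-F(x_t)}{y_t-u}\le\epsilon_t.
\]
So the convex set $U_t$ misses the ball of radius $\rho$ around $x_t$. By the Hahn--Banach theorem, some $g\in B_*$ satisfies $\ip g{u-x_t}\le-\rho$ on $U_t$ (take $g=0$ if $U_t$ is empty). The cut $f_t(u)=\ip g{u-x_t}+\rho$ is as required.

Since the strategy wins, $\bigcap_tU_t$ is empty. By the minimax theorem, the optimal value in step~6 equals
\begin{align}
\max_{u\in X}\min_{t\in[n]}\ip{F(y_t)}{y_t-u}\le\max_t\epsilon_t.\label{eq_cert}
\end{align}
Monotonicity gives $\ip{F(u)}{y^{(n)}-u}\le\sum_t\lambda_t\ip{F(y_t)}{y_t-u}$. Finally, $\epsilon_t\le2L\rho^2=8L\rho_n^2$.
\end{proof}

\section{Convergence Rate Analysis}\label{sec_rates}

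By Lemma~\ref{lem_red}, it suffices to bound $\rho_n$. We give two bounds. The first cannot decay faster than $1/n$, and the second covers the faster decays.

\subsection{A Bound from Bregman Covers}
The next proof adapts the minimax and symmetrization approach of~\cite{BGMM} to Bregman covers. Indexing trajectories by their update times is an idea from~\cite{BPS}.

\begin{lemma}\label{lem_slow}
Under Assumption~\ref{as_psi},
\[
\rho_n\le\frac Cn\sum_{k=1}^n\eta_k,\qquad \eta_k=\sqrt{\frac{\Theta_k\ln(2n/k)}{\alpha k}}.
\]
\end{lemma}
\begin{proof}
Fix $0<\rho'<\rho<\rho_n$. Call $K\subseteq X$ $0$-deep if it is nonempty. Call it $j$-deep if every $x\in X$ has a cut $f$ with $f(x)\ge\rho$ for which $K\cap\{f\le0\}$ is $(j-1)$-deep. By induction, deep sets are nonempty, and the player can empty a set that is not $j$-deep in $j$ rounds. Hence $X$ is $n$-deep.

For a $j$-deep set with $j\ge1$, finitely many of the corresponding open sets $\{f>\rho'\}$ cover $X$. The minimax theorem gives a distribution on these cuts with $\EE f(x)\ge\rho'$ for all $x\in X$. Starting from $X$, draw $f_1,\dots,f_n$ successively from such distributions, each time passing to the smaller deep set. In round $t$, also draw a conditionally independent copy $f_t'$ of $f_t$, which does not affect the sets.

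Choose $z\in X$, as a function of $f_1,\dots,f_n$, with all $f_t(z)\le0$. Conditionally on $f_1,\dots,f_n$, the cut $f'_t$ still has the distribution of round $t$. Also $f_t'\le D$ on $X$, where $D$ is the diameter, because $f_t'$ is nonpositive somewhere on $X$. With $N_\eta=|\{t:f_t'(z)>\eta\}|$, we get
\begin{align}
n\rho'\le\EE\sum_{t=1}^nf_t'(z)\le\int_0^D\EE N_\eta\,d\eta.\label{eq_layer}
\end{align}

We claim that $\EE N_\eta\le37k$ for $k\in[n]$ and $\eta\ge\eta_k$. Let $\mathcal N$ attain $\Theta_k$. For $c\in\mathcal N$ and $J\subseteq[n]$, define a sequence with $w_1=c$ as follows. Let $b_t$ and $b_t'$ be the indicators of $f_t(w_t)>\eta/2$ and $f'_t(w_t)>\eta/2$. If $b_t=1$, let $w_{t+1}$ minimize $B_\psi(\cdot,w_t)$ over $X\cap\{f_t\le0\}$. If $b_t=0$ and $t\in J$, minimize over $X\cap\{f_t'\ge\eta\}$ instead, provided that this set is nonempty. In all other cases, put $w_{t+1}=w_t$.

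For fixed $(c,J)$, the variables $b_t,b_t'$ are conditionally independent given the earlier rounds, with a common mean $q$. Since $(1+q/2)(1-q/2)\le1$, the variable
\[
Z_{c,J}=(3/2)^{\sum_tb_t'}\,2^{-\sum_tb_t}
\]
has mean at most $1$. Thus, with $\delta=k/(2n)$,
\begin{align}
\EE\sum_{c,J}\delta^{|J|}Z_{c,J}\le2^k(1+\delta)^n\le e^{2k}.\label{eq_union}
\end{align}

Now select $c$ with $B_\psi(z,c)\le\Theta_k$, and build $J$ along the run by including $t$ exactly when $b_t=b_t'=0$ and $f_t'(z)>\eta$. For this random pair, each minimization is over a convex set containing $z$, and it moves $w_t$ by at least $\eta/2$. Its optimality condition gives
\[
B_\psi(z,w_{t+1})\le B_\psi(z,w_t)-\alpha\eta^2/8.
\]
Consequently,
\[
|J|+\sum_tb_t\le\frac{8\Theta_k}{\alpha\eta^2}\le\frac{8k}{\ln(1/\delta)}.
\]
Keep only this pair in~\eqref{eq_union}. Jensen's inequality and $\delta\le1/2$ give $\ln(3/2)\,\EE\sum_tb_t'\le10k$. The claim follows from $N_\eta\le\sum_tb_t'+\sum_tb_t+|J|$.

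The sequence $\eta_k$ is nonincreasing and $N_\eta\le n$, so $\EE N_\eta\le37(1+|\{k:\eta_k>\eta\}|)$ for every $\eta>0$. By~\eqref{eq_layer}, $n\rho'\le37(D+\sum_k\eta_k)$. Since $D\le2\sqrt{2\Theta_1/\alpha}\le4\eta_1$, letting $\rho'\uparrow\rho_n$ completes the proof.
\end{proof}

\subsection{A Bound from Volume Numbers}
Here the player uses a smoothed center of gravity. For a nonempty compact convex $K\subset\R^d$ with Euclidean projection $\Pi_K$, let
\begin{align*}
V_K(y)&=\tfrac12|y-\Pi_Ky|^2,\\
W(K)&=(2\pi)^{-d/2}\int e^{-V_K(y)}dy\ \ge1.
\end{align*}
This is the Wills functional~\cite{Had}. Its relation to covering numbers is studied in~\cite{Mou}. Let $\mu_K$ be the log-concave probability density proportional to $e^{-V_K}$ (cf.~\cite{Lotz}). For $y\sim\mu_K$, write $z=\Pi_Ky$ and $\xi=y-z=\nabla V_K(y)$.

The map $\Pi_K$ is a $1$-Lipschitz gradient of a convex function. Thus its Jacobian exists almost everywhere, is symmetric, and satisfies $0\preceq D\Pi_K\preceq I$. Integration by parts gives
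\begin{align}
\EE\xi=0,\qquad \EE[z\xi^\top]=\EE[D\Pi_K(y)]=:M_K.\label{eq_parts}
\end{align}
In particular, the mean of $\mu_K$ equals $\EE z$ and lies in $K$. We also have
\begin{align}
V_K(y+h)\le V_K(y)+\ip\xi h+|h|^2/2.\label{eq_smooth}
\end{align}
Since $\EE e^{V_K(y)-V_K(y-h)}=1$, this implies $\EE e^{\ip\xi h}\le e^{|h|^2/2}$, so (F4) applies to $\xi$.

\begin{lemma}\label{lem_center}
If a nonempty compact convex set $K'\subseteq K$ is at distance at least $2$ from the mean $c$ of $\mu_K$, then $W(K')\le\frac34W(K)$.
\end{lemma}
\begin{proof}
Take a unit vector $g$ with $\ip g{u-c}\le-2$ on $K'$. If $\ip g{y-c}\ge0$ and $u\in K'$, then
\[
|y-u|^2-|y-2g-u|^2=4\ip g{y-u}-4\ge4.
\]
Hence $V_{K'}(y)\ge V_{K'}(y-2g)+2$ on this half-space, which therefore contributes at most $e^{-2}W(K')$ to $W(K')$. By $V_{K'}\ge V_K$ and (F3), its complement contributes at most $(1-e^{-1})W(K)$. Finally, $(1-e^{-1})/(1-e^{-2})<3/4$.
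\end{proof}

To use Lemma~\ref{lem_center} in a general norm, we need a Euclidean norm that dominates $\|\cdot\|$ and keeps $W$ small. The following lemma limits the eigenvalues of $M_K$ in terms of volumes.

\begin{lemma}\label{lem_key}
Let $K\subset\R^d$ be a convex body and $0<\beta<1$. If a $k\times d$ matrix $S$ satisfies $SS^\top\preceq I$ and $SM_KS^\top\succeq\theta I$ with $\theta>0$, then
\[
\theta\le C_\beta\vol(SK)^{\beta/k}.
\]
\end{lemma}
\begin{proof}
The matrix $S$ has rank $k$, so $v=\vol(SK)^{1/k}>0$. Choose $p\in(0,2)$ with $\beta=2p/(2+p)$. By (F2), $SK-SK$ has the volume of a ball of radius at most $C\sqrt k\,v$. By (F5), there is a matrix $U$ with $|\det U|=1$ such that, for all $r>0$,
\[
\ln N(US(K-K),r)\le Hr^{-p},\quad H=C_pk^{1+p/2}v^p.
\]
By polar decomposition, we may take $U$ symmetric positive definite. Put $Q=S^\top US$. As $S^\top$ is a contraction, $Q(K-K)$ obeys the same covering bound.

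Consider the Lipschitz map $\Xi(y)=y+Q\Pi_Ky$. It is injective. Indeed, if $\Xi(y)=\Xi(y')$ and $z,z'$ are the projections of $y,y'$, then
\[
0\le\ip{y-y'}{z-z'}=-|Q^{1/2}(z-z')|^2,
\]
so $y-y'=-Q(z-z')=0$. We estimate $\EE\ln\det D\Xi(y)$ from both sides.

For the lower estimate, let $Z=S\,D\Pi_K(y)S^\top$. Then $0\preceq Z\preceq I$ and $\det D\Xi=\det(I+Z^{1/2}UZ^{1/2})$. For $|x|\le1$, concavity of the logarithm gives
\[
\ln(1+x^\top Ux)\ge x^\top\ln(I+U)x.
\]
Sum this over $x=Z^{1/2}e$, where $e$ runs over an orthonormal eigenbasis of $Z^{1/2}UZ^{1/2}$. The result is $\ln\det D\Xi\ge\tr(Z\ln(I+U))$. Therefore
\begin{align}
\EE\ln\det D\Xi\ge\theta\ln\det(I+U)\ge\theta k\ln2,\label{eq_low}
\end{align}
where we used $1+t\ge2\sqrt t$ and $\det U=1$.

For the upper estimate, take an $r$-net $c_1,\dots,c_N\in QK$ of $QK$ with $\ln N\le4Hr^{-p}$. Let $q=N^{-1}\sum_i\mu_K(\cdot-c_i)$. By injectivity and the change of variables formula,
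\[
\EE\big[q(\Xi(y))\det D\Xi(y)/\mu_K(y)\big]\le1.
\]
Write $Qz=c_i+h$ with $c_i$ a nearest net point. Then $h\in Q(K-K)$, $|h|\le r$ and $q(\Xi(y))\ge\mu_K(y+h)/N$. Jensen's inequality, \eqref{eq_smooth} and (F4) give
\begin{align*}
\EE\ln\det D\Xi&\le\ln N+\EE\ip\xi h+r^2/2\\
&\le C_p\big(Hr^{-p}+\sqrt H\,r^{1-p/2}+r^2\big).
\end{align*}
For $r=H^{1/(2+p)}$, the right side is at most $C_\beta kv^\beta$. Comparison with~\eqref{eq_low} proves the lemma.
\end{proof}

We now select the Euclidean norm by minimizing $W$. The optimality condition is derived as in John's theorem~\cite{AGM}. Related bounds by volumes are known for Gaussian widths in Hilbert space~\cite{MP} and, with dimension-dependent logarithms, for vector balancing in general norms~\cite{DNTT}. The bound below does not depend on the dimension.

\begin{lemma}\label{lem_norm}
Let $X$ be a convex body in $(\R^d,\|\cdot\|)$ with $v_m\le Am^{-a}$ for all $m$, where $a>1$. For every $\lambda>0$, there is a linear map $\mathcal T$ on $\R^d$ with $|\mathcal Tu|\ge\|u\|$ for all $u$ and
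\[
\ln W(\lambda\mathcal TX)\le C_a(\lambda A)^{1/a}.
\]
\end{lemma}
\begin{proof}
Call $\mathcal T$ admissible if $|\mathcal Tu|\ge\|u\|$ for all $u$, and let $\varphi(\lambda)$ be the minimum of $\ln W(\lambda\mathcal TX)$ over such maps. It is attained, because the admissible set is closed, $X$ has an interior point, and $W(K)\ge\operatorname{diam}(K)/\sqrt{2\pi}$.

Fix $\lambda$ and change coordinates so that the identity is a minimizer. Then $|g|\le1$ on $B_*$. Put $K=\lambda X$ and $n_0=(\lambda A)^{1/a}$, so that the volume numbers of $K$ are at most $(n_0/m)^a$. Let $1\ge\theta_1\ge\dots\ge\theta_d>0$ be the eigenvalues of $M=M_K$, and let $\tau=\tr M$. We first show that $\tau\le C_an_0$.

\emph{Step 1: optimality.} Let $H$ be symmetric. By the envelope theorem, the derivative of $V_{(I+\varepsilon H)K}(y)$ at $\varepsilon=0$ is $-\ip\xi{Hz}$. Dominated convergence and~\eqref{eq_parts} give
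\begin{align}
\tfrac{d}{d\varepsilon}\ln W((I+\varepsilon H)K)\big|_{\varepsilon=0}=\tr(HM).\label{eq_der}
\end{align}
Let $\mathcal C=\{g\in B_*:|g|=1\}$, and suppose that $g^\top Hg>0$ for all $g\in\mathcal C$. By compactness, for small $\varepsilon>0$ and all $g\in B_*$,
\[
|(I+\varepsilon H)^{-1}g|^2=|g|^2-2\varepsilon g^\top Hg+O(\varepsilon^2)\le1.
\]
So $I+\varepsilon H$ is admissible, and $\tr(HM)\ge0$. Taking $H=-I$ shows that $\mathcal C$ is nonempty.

If $M/\tau$ were outside the convex hull of $\{gg^\top:g\in\mathcal C\}$, we could separate them strictly by a symmetric $H$. All these matrices have trace $1$. After subtracting a multiple of $I$ from $H$, we would have $g^\top Hg>0>\tr(HM)$ on $\mathcal C$, a contradiction. Hence there is a random $g\in\mathcal C$ with
\begin{align}
\EE gg^\top=M/\tau.\label{eq_john}
\end{align}

\emph{Step 2: decay of the eigenvalues.} Let $b=(1+a)/2>1$ and $\beta=b/a<1$. We claim that
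\begin{align}
\theta_m^3\le C_a\tau^2n_0^b\,m^{-2-b},\qquad m\in[d].\label{eq_decay}
\end{align}
As $\theta_m$ is nonincreasing, it suffices to treat $m=1$ and $m=4k$.

By~\eqref{eq_john}, some $g\in\mathcal C$ has $g^\top Mg\ge\tr(M^2)/\tau\ge\theta_1^3/\tau^2$. Lemma~\ref{lem_key} with $S=g^\top$ settles $m=1$.

For $m=4k$, let $P$ be the orthogonal projection on the span of the first $m$ eigenvectors of $M$. Let the rows of $\Gamma$ be $m$ independent copies of $g$. The Cauchy--Binet formula gives
\[
\EE\det(\Gamma P\Gamma^\top)=m!\prod_{i\le m}\frac{\theta_i}\tau\ge\sigma^m,\qquad\sigma=\frac{m\theta_m}{e\tau}.
\]
Fix a realization with determinant at least $\sigma^m$. We have $\tr(\Gamma P\Gamma^\top)\le\tr(\Gamma\Gamma^\top)=4k$. So the product of the $2k$ largest eigenvalues of $\Gamma P\Gamma^\top$ is at most $2^{2k}$, and the $2k$-th largest must be at least $\sigma^2/2$. Also, at least $3k$ eigenvalues of $\Gamma\Gamma^\top$ are at most $4$.

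The two corresponding subspaces of $\R^{4k}$ meet in dimension at least $k$. Let $R$ have $k$ orthonormal rows in their intersection, and put $S=R\Gamma/2$. Since $M\succeq\theta_mP$,
\[
SS^\top\preceq I,\qquad SMS^\top\succeq(\theta_m\sigma^2/8)I.
\]

To bound $\vol(SK)$, let $Y=\Gamma K$ and $\ell=(n_0/m)^a$. For $|I|=j\ge1$, we have $\vol(P_IY)\le(n_0/j)^{aj}\le e^{am}\ell^j$. Adding one coordinate segment at a time gives
\[
\vol(Y+[0,\ell]^m)=\sum_{I\subseteq[m]}\ell^{m-|I|}\vol(P_IY)\le(2e^a\ell)^m.
\]
Thus a maximal subset of $Y$ that is $\ell$-separated in the maximum norm has at most $(2e^a)^m$ points. It follows that $N(SK,\ell\sqrt m)\le(2e^a)^m$. The unit ball of $\R^k$ has volume at most $(C/\sqrt k)^k$ and $m=4k$, so $\vol(SK)^{1/k}\le C_a\ell$. Lemma~\ref{lem_key} now gives $\theta_m\sigma^2\le C_a(n_0/m)^b$, which is~\eqref{eq_decay}.

\emph{Step 3: summation.} Let $q=(2+b)/3>1$, and define $m_0$ by $m_0^{2+b}=\tau^2n_0^b$. By~\eqref{eq_decay} and $\theta_m\le1$,
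\[
\tau\le\int_0^\infty\min\{1,C_a(m_0/x)^q\}\,dx\le C_am_0.
\]
Raising this to the power $2+b$ and cancelling $\tau^2$ gives $\tau\le C_an_0$.

\emph{Step 4: integration over the scale.} For $t\ge1$, inclusion after a translation and a change of variables give $W(K)\le W(tK)\le t^dW(K)$. So $\varphi$ is locally Lipschitz on $(0,\infty)$. Also $\varphi(0+)=0$. If $\mathcal T$ is a minimizer at $\lambda$, the function $t\mapsto\ln W(t\mathcal TX)$ lies above $\varphi$ and touches it at $\lambda$. Wherever $\varphi$ is differentiable, \eqref{eq_der} with $H=I$ therefore gives
\[
\lambda\varphi'(\lambda)=\tau\le C_a(\lambda A)^{1/a}.
\]
Integration completes the proof.
\end{proof}

\begin{lemma}\label{lem_fast}
In any normed space, if $a>1$ and $v_m\le Am^{-a}$ for all $m$, then $\rho_n\le C_aAn^{-a}$.
\end{lemma}
\begin{proof}
Fix $\rho>0$. Let $X_0\subseteq X$ be the convex hull of a finite $\rho/2$-net of $X$ with at least two points. After a translation, $X_0$ is a convex body in its linear span. By the Hahn--Banach theorem, its volume numbers in that span are at most those of $X$. Apply Lemma~\ref{lem_norm} to $X_0$ with $\lambda=4/\rho$.

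The player maintains the sets
\[
X_t=\{u\in X_0:\ f_j(u)\le\rho/2\text{ for all }j\le t\}.
\]
While $X_{t-1}$ is nonempty, the player chooses $x_t\in X_{t-1}$ such that $\lambda\mathcal Tx_t$ is the mean of $\mu_{\lambda\mathcal TX_{t-1}}$. Every $u\in X_t$ has $\|u-x_t\|\ge\rho/2$, and hence $|\lambda\mathcal T(u-x_t)|\ge2$.

If some point of $X$ survives $n$ rounds, a nearby net point belongs to $X_n$. Lemma~\ref{lem_center} then gives
\[
1\le W(\lambda\mathcal TX_n)\le(3/4)^n\exp\big(C_a(4A/\rho)^{1/a}\big).
\]
This forces $\rho\le C_aAn^{-a}$, so the player wins for every larger margin.
\end{proof}

We can now state the convergence rate.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_set}--\ref{as_lip} hold in a normed space $E$, and let $y^{(n)}$ be the output of Algorithm~\ref{alg} after $T=2n$ mapping evaluations.

\noindent(a) For every $a>1$,
\[
G(y^{(n)})\le\frac{C_aL}{T^{2a}}\,\sup_{m\ge1}\,m^{2a}\kappa_m^2.
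\]
\noindent(b) If Assumption~\ref{as_psi} also holds, then for every $s\ge0$ with $s\ne1/2$,
\[
G(y^{(n)})\le\frac{C_sL}{\alpha T^{1+2s}}\,\sup_{k\ge1}\,k^{2s}\Theta_k.
\]
For $s=1/2$, the same holds with an extra factor $\ln^3T$. Moreover, $T\,G(y^{(n)})/L\to0$ as $n\to\infty$, uniformly over the mappings $F$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_red}, $G(y^{(n)})\le8L\rho_n^2$. Part~(a) follows from Lemmas~\ref{lem_size}(i) and~\ref{lem_fast}. Part~(b) for $s>1/2$ follows from Lemmas~\ref{lem_size}(ii) and~\ref{lem_fast} with $a=s+1/2$.

For $s<1/2$, use Lemma~\ref{lem_slow} and
\[
\sum_{k=1}^n\frac{\sqrt{\ln(2n/k)}}{k^{s+1/2}}\le n^{1/2-s}\int_0^1\frac{\sqrt{\ln(2/x)}}{x^{s+1/2}}\,dx.
\]
For $s=1/2$, the sum is at most $C\ln^{3/2}(2n)$.

Finally, split the sum in Lemma~\ref{lem_slow} at a fixed index $j$. The first $j$ terms contribute $O(\sqrt{\ln n})$, and the others at most $C\sqrt{n\Theta_j/\alpha}$. Hence $\limsup_nn\rho_n^2\le C\Theta_j/\alpha$, which tends to $0$ as $j\to\infty$.
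\end{proof}

For $s=0$, part~(b) is the bound~\eqref{eq_old} of~\cite{CN24}, up to an absolute constant. The same run of Algorithm~\ref{alg} satisfies all the stated bounds, for all mirror maps at once.

The method also adapts to the smoothness of $F$. If $\|F(x)-F(y)\|_*\le L_\nu\|x-y\|^\nu$ with $\nu\in[0,1]$, the right side of~\eqref{eq_cert} is at most $2L_\nu(2\rho_n)^{1+\nu}$. When $\kappa_m=O(m^{-a})$ with $a>1$, the gap is thus $O(T^{-a(1+\nu)})$.

\section{Lower Bound and Examples}\label{sec_lower}

We use the resisting oracle of~\cite{NY}. For smooth minimization, it is combined in~\cite{GN} with a local smoothing of the maximum function, at the price of a factor of order $T$ in the Lipschitz constant. The next lemma replaces the gradient of that smoothing with a monotone mapping for which the price is polylogarithmic.

\begin{lemma}\label{lem_chain}
Let $m\ge2$, $h=\lceil\log_2m\rceil$ and $\Lambda=3h$. There is a monotone mapping $\Phi:\R^m\to\Delta_m$ with the following properties.

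\noindent(i) $\|\Phi(u)-\Phi(u')\|_1\le2\Lambda\|u-u'\|_\infty$.

\noindent(ii) If $u_j\le u_t$ for all $j>t$, then $\Phi(u)$ is supported on $[t]$ and is determined by $u_1,\dots,u_t$.

\noindent(iii) If $u_m\ge u_i+4\Lambda^5$ for all $i<m$, then $\Phi(u)=e_m$.
\end{lemma}
\begin{proof}
For $l=0,\dots,h$, split $[m]$ into consecutive blocks of length $2^l$, the last of which may be shorter. Let $\Sigma_{ij}$ count the levels at which $i$ and $j$ share a block. Then $\delta^\top\Sigma\delta$ is the sum of the squared block sums of $\delta$. Define
\[
Q_{ij}=\begin{cases}h+2,&i>j,\\ h+1,&i=j,\\ 2\Sigma_{ij}-h-2,&i<j.\end{cases}
\]
The symmetric part of $Q$ is $\Sigma$, and $|Q_{ij}|\le\Lambda$. For $p\in\Delta_m$, let $R_i=1/m+\sum_{j\ge i}p_j$ and
\[
\Psi_i(p)=R_i\ln(1+m^2p_i)+\Lambda^4(Qp)_i+\Lambda i/m.
\]
Since $\ln(1+m^2)\le\Lambda$, we have $|\Psi_i|\le2\Lambda^5$.

We show that $\Psi$ is strongly monotone in the $\ell_1$ norm. From $p_i/R_i\le\ln(R_i/R_{i+1})$ and $R_i\ge1/m$,
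\[
\sum_i\frac{p_i+m^{-2}}{R_i}\le\ln(1+m)+1\le\Lambda.
\]
Let $\sum_i\delta_i=0$ and $r=\max_i|\sum_{j\ge i}\delta_j|$. Each initial segment of $[m]$ is a disjoint union of at most $h+1$ blocks, so $r^2\le\Lambda\,\delta^\top\Sigma\delta$. Differentiation and the Cauchy--Schwarz inequality give
\begin{align*}
\ip{D\Psi(p)\delta}\delta&\ge\sum_i\frac{R_i\delta_i^2}{p_i+m^{-2}}-\Lambda r\|\delta\|_1+\Lambda^3r^2\\
&\ge\frac{\|\delta\|_1^2}\Lambda-\Lambda r\|\delta\|_1+\Lambda^3r^2\ge\frac{\|\delta\|_1^2}{2\Lambda}.
\end{align*}
Hence VI$(\Delta_m,\Psi-u)$ has a unique solution, which we call $\Phi(u)$. It is the unique $p\in\Delta_m$ supported on the maximizers of $i\mapsto u_i-\Psi_i(p)$. Adding the inequalities for two solutions gives
\[
\ip{u-u'}{\Phi(u)-\Phi(u')}\ge\|\Phi(u)-\Phi(u')\|_1^2/(2\Lambda).
\]
This proves monotonicity and~(i). Property~(iii) follows from $|\Psi_i|\le2\Lambda^5$.

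For~(ii), let $p$ solve the same VI on the face of $\Delta_m$ supported on $[t]$. It depends only on $u_1,\dots,u_t$. For $j>t$, we have $(Qp)_j-(Qp)_t=p_t$, so
\[
\Psi_j(p)-\Psi_t(p)\ge-\Lambda(1/m+p_t)+\Lambda^4p_t+\Lambda/m\ge0.
\]
Thus $u_j-\Psi_j(p)\le u_t-\Psi_t(p)$, and $p=\Phi(u)$.
\end{proof}

\begin{theorem}\label{thm_lower}
Let $X$ be a compact convex set in any normed space, $L>0$, $T\ge1$ and $\Lambda=3\lceil\log_2(T+1)\rceil$. For every deterministic method that evaluates $F$ at $T$ points of $X$ and outputs $\hat x\in X$, there is a monotone $L$-Lipschitz mapping $F$ with
\[
G(\hat x)\ge\frac{L\kappa_{T+1}^2}{128\Lambda^6}.
\]
\end{theorem}
\begin{proof}
Let $m=T+1$ and $\kappa=\kappa_m/2$, which we may assume positive. Choose $g_i\in B_*$ and $b_i\in\R$ such that the functions $\zeta_i(x)=\ip{g_i}x-b_i$ jointly take every value in $[-\kappa,\kappa]^m$ on $X$. Put $\omega=8\Lambda^5/\kappa$. For a permutation $\pi$ and signs $\sigma_i$, define $u_i(x)=\omega\sigma_i\zeta_{\pi(i)}(x)$ and
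\begin{align}
F(x)=\frac L{2\Lambda\omega}\sum_{i=1}^m\Phi_i(u(x))\,\sigma_ig_{\pi(i)}.\label{eq_hard}
\end{align}
By Lemma~\ref{lem_chain}, $F$ is monotone and $L$-Lipschitz.

Denote the queries by $x_1,\dots,x_T$, and put $x_m=\hat x$. When $x_t$ is announced, let $\pi(t)$ maximize $|\zeta_i(x_t)|$ among the unused indices, and choose $\sigma_t$ so that $u_t(x_t)\ge0$. Whatever the later choices are, $u_j(x_t)\le u_t(x_t)$ for $j>t$. By Lemma~\ref{lem_chain}(ii), $F(x_t)$ is already determined. All answers are therefore consistent with the final mapping.

Take $z\in X$ with $u_i(z)=-\omega\kappa$ for $i<m$ and $u_m(z)=-\omega\kappa/2$. By Lemma~\ref{lem_chain}(iii), $\Phi(u(z))=e_m$. Since $u_m(\hat x)\ge0$,
\[
G(\hat x)\ge\ip{F(z)}{\hat x-z}\ge\frac L{2\Lambda\omega}\cdot\frac\kappa2=\frac{L\kappa^2}{32\Lambda^6}.
\]
\end{proof}

Let $a^*=\sup\{a:\kappa_m=O(m^{-a})\}$. By Theorem~\ref{thm_lower}, no deterministic method has the rate $O(T^{-2a})$ with $a>a^*$. If $a^*>1$, Algorithm~\ref{alg} has this rate for every $a<a^*$, so the optimal exponent is exactly $2a^*$. We close with three examples.

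\noindent\textbf{H\"older balls in the uniform norm.} Let $X$ be the unit ball of the H\"older class of order $r>d$ on $[0,1]^d$, with $\|\cdot\|$ the uniform norm. The logarithm of its $\varepsilon$-covering number is of order $\varepsilon^{-d/r}$~\cite{KT}. A cube of half-side $\kappa$ yields $2^m$ points at mutual distance at least $2\kappa$, so $\kappa_m=O(m^{-r/d})$. Disjoint bumps and point evaluations give the reverse bound. The optimal gap therefore lies between the orders $LT^{-2r/d}/\ln^6T$ and $LT^{-2r/d}$. In a Hilbert space, covering numbers of the same order give $O(LT^{-1-2r/d})$, by Theorem~\ref{thm_main}(b) with $\psi=\|\cdot\|^2/2$. So covering numbers alone do not determine the rate in a general norm.

\noindent\textbf{The exponent in Theorem~\ref{thm_main}(b) is exact.} For $s>0$, let $X=\{x\in\ell_2:|x_i|\le i^{-s-1/2}\}$ and $\psi=\|\cdot\|^2/2$. The grid of mesh $k^{-s-1/2}$ in the first $k$ coordinates has $e^{O(k)}$ points in $X$, and it approximates $X$ with squared error $O(k^{-2s})$. Hence $\Theta_k=O(k^{-2s})$. Since $\kappa_m\ge m^{-s-1/2}$, Theorem~\ref{thm_lower} excludes every exponent above $1+2s$.

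\noindent\textbf{Theorem~\ref{thm_main}(a) fails at $a=1$.} Let $X$ be the set of nondecreasing sequences $x:[N]\to[0,1]$ with the maximum norm. By Fubini's theorem, $\vol(\Gamma X)$ is an integral of widths of fibers in the direction $g_i$, so it is convex in each $g_i$. Its maximum is thus attained at signed coordinate functionals and is at most $1/m!$. Hence $\kappa_m\le2/m$ for all $m$ and $N$. Nevertheless, for large $N$, no deterministic method with $T$ evaluations guarantees a gap below $L/(512\Lambda^6)$.

To see this, let $m=T+1$, $I_0=[N]$ and again $x_m=\hat x$. Given $x_t$, split $I_{t-1}$ into $16m$ nearly equal intervals. On one of them, say $J$, the sequence $x_t$ varies by at most $1/(16m)$. If $x_t\ge1/2$ on $J$, put $i_t=\min J$ and $\sigma_t=1$. Otherwise, put $i_t=\max J$ and $\sigma_t=-1$. Continue with $I_t=J\setminus\{i_t\}$. For large $N$, all these intervals are nonempty. Define $F$ by~\eqref{eq_hard}, with $g_{\pi(t)}=e_{i_t}$, $\omega=32\Lambda^5$ and
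\[
u_t(x)=\omega\big[\sigma_t(x(i_t)-1/2)-t/(8m)\big].
\]
On $J$, we have $|x_t-1/2|\le\sigma_t(x_t(i_t)-1/2)+1/(8m)$. So $u_j(x_t)\le u_t(x_t)$ for $j>t$, and the answers are consistent as before. Let $z$ equal $0$ to the left of $i_m$, $1$ to its right, and $1/2-\sigma_m/4$ at $i_m$. Then $u_m(z)\ge u_t(z)+\omega/8$ for $t<m$, so $\Phi(u(z))=e_m$. Also $\sigma_m(\hat x(i_m)-z(i_m))\ge1/8$. Therefore $G(\hat x)\ge L/(16\Lambda\omega)=L/(512\Lambda^6)$.

\section{Conclusions}\label{sec_concl}
Under the assumptions used for Popov mirror-prox, the rate $O(1/T)$ can be improved on every constraint set. In every norm, the cube numbers determine the optimal exponent whenever it exceeds $2$, and Algorithm~\ref{alg} attains that exponent. For sets with slower rates, our upper and lower bounds need not agree, and we do not identify the optimal exponent for each such set. Other open directions are to remove the logarithms in Theorem~\ref{thm_lower}, to extend it to randomized methods, and to find inexpensive winning strategies for structured sets.

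\end{document}
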